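\documentclass[letterpaper,journal,twoside,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Data-Driven Leader-following Consensus against Composite
Attacks: A Short Proof of a Corrected Twin Layer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Gong \emph{et al.} that a double-layer
model free adaptive controller keeps the leader-following errors of a
nonlinear multi-agent system uniformly ultimately bounded under Denial of
Service (DoS) attacks and actuation attacks with bounded increments. As
printed, the theorem is false. Its original proof relies on two further
hypotheses. One bounds the motion of the leader, per step and between
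attack-free instants. The other keeps small input increments out of the
physical-layer estimator, and is enforced by the customary reset rule.
Under these hypotheses we give a short proof based on convex combinations.
First, the attacked instants are deleted, which turns the twin layer into
an averaging process. Second, each physical follower is shown to average
with its twin, up to a bounded term. No switched-system analysis is needed,
and the original restriction on the DoS rate disappears: any rate below one
is allowed. Finally, exact examples show that neither hypothesis can be
omitted.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ulti-agent} systems (MASs) are exposed to attacks on both
their links and their actuators. Denial of Service (DoS) attacks interrupt
communication \cite{DePersis}, and actuation attacks (AAs) add a hostile
signal to the control input. When the dynamics are unknown, a defense must
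work from input/output data alone. Model free adaptive control (MFAC) does
so by estimating the ratio of output increments to input increments
\cite{HouJin}. It was applied to consensus tracking in \cite{Bu}, to MASs
under DoS in \cite{Ma}, and to DoS combined with corrupted measurements in
\cite{Zhang}.

Gong \emph{et al.} \cite{Gong} treat DoS attacks and AAs together. Virtual
followers on a twin layer (TL) track the leader under DoS, and each follower
on the cyber-physical layer (CPL) tracks its own twin under AAs. Their main
result \cite[Theorem 2]{Gong} asserts that the tracking errors are uniformly
ultimately bounded (UUB) under two gain conditions and a condition on the
DoS rate. Their proof, the only one known to us, expands a switched
recursion over all attack intervals, balances a growth rate against a decay
rate, and analyzes the dynamics of the estimation error.

The printed statement cannot be proved: it fails for a single linear
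follower with a constant leader and no DoS. We therefore prove its
conclusion under the hypotheses that the original argument relies on. These
are the printed ones together with Assumptions \ref{as:leader} and
\ref{as:exc} below. Our contributions are the following.
\begin{enumerate}
\item Under these hypotheses, a short self-contained proof is given (Lemma
\ref{le:gain}, Theorems \ref{th:TL} and \ref{th:main}). The switched
recursion, the balance of rates and the estimation error dynamics are all
removed, and the ultimate bound remains explicit.
\item The condition on the DoS rate is dropped, and strong connectivity is
relaxed to reachability from the leader. The proof also covers followers
with no direct link to the leader, for which the one-step contraction in
\cite{Gong} fails.
\item Neither added assumption can be omitted (Section \ref{sec:ex}). If
only Assumption \ref{as:exc} is omitted, each error still returns to a fixed
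interval infinitely often (Proposition \ref{pr:liminf}).
\end{enumerate}

The tools are classical. Bounding a product of stochastic matrices along
paths is standard in consensus theory \cite{Jadbabaie}, and products of
substochastic matrices were used for MFAC consensus in \cite{Bu}. Observing
a system only at successful transmissions is familiar from control with
packet loss \cite{Xiong}. The algorithm, the error identity \eqref{eq:e} and
the form of the bound \eqref{eq:B} are due to \cite{Gong}. Our first
counterexample is an instance of parameter drift followed by bursting
\cite{Egardt,Anderson,Tsakalis}. No result of these works is assumed in the
proofs.

\emph{Notations:} We write $\Delta x(k)=x(k)-x(k-1)$ and $x_+=\max\{x,0\}$,
and $\|\cdot\|$ is the maximum norm. A stochastic matrix has nonnegative
entries and unit row sums, so it does not increase $\|\cdot\|$. If a
nonnegative sequence satisfies $x(n+m)\le ax(n)+b$ for all large $n$, with
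$m\ge1$ fixed and $0\le a<1$, then summing a geometric series gives
\begin{equation}\label{eq:geo}
\limsup_{n\to\infty}x(n)\le b/(1-a).
\end{equation}

\section{Preliminaries and System Setup}
\subsection{Graph Theory}
The leader is node $0$ and the followers are nodes $1,\dots,N$. For a
follower $i$, put $a_{ij}=1$ if $i$ listens to node $j\ne i$, and $a_{ij}=0$
otherwise. Thus $a_{i0}$ is the pinning gain $c_i$ of \cite{Gong}. Let
$D=\max_i\sum_{j=0}^Na_{ij}$.

\begin{assumption}\label{as:graph}
From every follower there is a path to node $0$ in which each node listens
to the next.
\end{assumption}

Let $h\le N$ be the largest distance from a follower to the leader along
such paths.

\subsection{CFDL Data Models}
The leader has output $y_0$. Follower $i$ has output $y_i$ and applied input
$\bar u_i$, and its twin has output $\tilde y_i$ and input $\tilde u_i$. All
signals are scalar. The unknown nonlinear dynamics enter only through the
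compact form dynamic linearization (CFDL).

\begin{assumption}\label{as:model}
For all followers $i$ and all $k\ge0$,
\begin{align*}
\Delta y_i(k+1)&=\phi_i(k)\Delta\bar u_i(k),&
 \varepsilon&\le\phi_i(k)\le b_c,\\
\Delta\tilde y_i(k+1)&=\Phi_i(k)\Delta\tilde u_i(k),&
 \varepsilon&\le\Phi_i(k)\le b_t,
\end{align*}
with positive constants $\varepsilon$, $b_c$ and $b_t$.
\end{assumption}

\begin{remark}
For a nonzero input increment, $\phi_i$ and $\Phi_i$ are simply difference
quotients, and their bounds restate \cite[Assumptions 3, 4 and 7]{Gong}. A
zero increment is either excluded there or taken to leave the output
unchanged \cite[(26)]{Gong}. \hfill$\square$
\end{remark}

Both layers use the same estimator. Fix $0<\eta\le1$ and
$\mu,\gamma,\lambda,p(0)>0$. From a regressor $v$ and an output $y$, it
computes
\begin{equation}\label{eq:est}
p(k+1)=p(k)+\frac{\eta v(k)\,[\Delta y(k+1)-p(k)v(k)]}{\mu+v(k)^2},
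\end{equation}
and \emph{resets} $p(k+1)$ to $p(0)$ if this value is below $\varepsilon$.
Our results also allow resets at any other steps. The associated \emph{gain}
is $\rho(k)=\gamma p(k)/(\lambda+p(k)^2)$.

\begin{lemma}\label{le:gain}
Suppose that $\Delta y(k+1)/v(k)\le m$ at every step with $v(k)\ne0$ and no
reset. Then, for all $k$,
\[
\kappa(m):=\frac{\gamma\min\{\varepsilon,p(0)\}}{\lambda+\max\{m,p(0)\}^2}
\le\rho(k)\le\frac{\gamma}{2\sqrt\lambda}.
\]
\end{lemma}

\textbf{Proof.} If $v(k)=0$, then \eqref{eq:est} leaves $p$ unchanged.
Otherwise it is the convex combination
\begin{equation}\label{eq:convex}
p(k+1)=(1-\theta(k))p(k)+\theta(k)\frac{\Delta y(k+1)}{v(k)},
\end{equation}
where $\theta=\eta v^2/(\mu+v^2)\in[0,1)$. By induction,
$p(k)\le\max\{m,p(0)\}$. The reset ensures
$p(k)\ge\min\{\varepsilon,p(0)\}$. These give the lower bound on $\rho$, and
$\lambda+p^2\ge2\sqrt\lambda\,p$ gives the upper bound.
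\hfill$\blacksquare$

\begin{remark}\label{re:misprint}
We correct two evident misprints in \cite{Gong}. The reset is printed with
``equal signs'' in place of ``different signs'', and one denominator
$\lambda_c+\hat\phi_i^2$ lacks its plus sign. The proof there uses positive
estimates and the correct denominator, as we do. \hfill$\square$
\end{remark}

\section{Problem Formulation}
\subsection{Attack Descriptions}
\emph{1) DoS Attacks:} Put $\psi(k)=0$ if the network is attacked at time
$k$, and $\psi(k)=1$ otherwise.

\begin{assumption}\label{as:dos}
For some $M>0$ and $0<\beta<1$, every interval $[0,k]$ contains at most
$M+\beta k$ attacked instants.
\end{assumption}

We use only the consequence that the attack-free instants form an infinite
sequence $k_1<k_2<\cdots$.

\emph{2) Unbounded Actuation Attacks:} The applied input is
$\bar u_i=u_i+\chi_i$, where $u_i$ is the command and $\chi_i$ is the
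attack, which may be unbounded.

\begin{assumption}\label{as:aa}
We have $\chi_i(k)=0$ for $k\le0$, and $|\Delta\chi_i(k)|<\bar d$ for all
$k$.
\end{assumption}

\subsection{Problem Formulation}
The first added assumption concerns the leader.

\begin{assumption}\label{as:leader}
There are constants $\Omega$ and $\Lambda$ such that
$|\Delta y_0(k+1)|\le\Omega$ for all $k$, and, for all $n$,
\begin{equation}\label{eq:Lambda}
|y_0(k)-y_0(k_n)|\le\Lambda\quad\text{if }k_n<k\le k_{n+1}.
\end{equation}
\end{assumption}

\begin{remark}\label{re:leader}
This is weaker than what the proof in \cite{Gong} uses. That proof assumes
the bound $\Omega$ just before its (25). In its (31) it applies the DoS
budget to every window, allowing at most $M+\beta m$ attacks among any $m$
consecutive instants. An attack of length $m$ then has $m\le M+\beta m$, so
\eqref{eq:Lambda} holds with $\Lambda=(1+\frac{M}{1-\beta})\Omega$.
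Assumption \ref{as:leader} also holds for every bounded leader, however long
the attacks last. \hfill$\square$
\end{remark}

The tracking errors are $e_i=y_0-y_i$ on the CPL and
$\tilde e_i=y_0-\tilde y_i$ on the TL.

\noindent\textbf{Problem LFCCA} (leader-following consensus against
composite attacks \cite{Gong}): Ensure that
$\limsup_{k\to\infty}|e_i(k)|\le B$ for every follower. The constant $B$
must not depend on the initial outputs and inputs, and may depend on the
attacks only through the constants in the assumptions.

\section{Main Results}
\subsection{Tracking on the TL against DoS Attacks}
Twin $i$ runs \eqref{eq:est} with regressor $\Delta\tilde u_i$, output
$\tilde y_i$ and parameters $\eta_t,\mu_t,\gamma_t,\lambda_t$. Denote its
gain by $\tilde\rho_i$ and its function $\kappa$ by $\tilde\kappa_i$. With
$\tilde y_0=y_0$, the control law of \cite{Gong} is
\begin{equation}\label{eq:TL}
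\Delta\tilde u_i(k)=\psi(k)\tilde\rho_i(k)\sum_{j=0}^N
a_{ij}\,[\tilde y_j(k)-\tilde y_i(k)].
\end{equation}

\begin{theorem}\label{th:TL}
Let Assumptions \ref{as:graph}--\ref{as:dos} and \ref{as:leader} hold, and
suppose that
\begin{equation}\label{eq:condT}
\frac{b_t\gamma_tD}{2\sqrt{\lambda_t}}<1.
\end{equation}
Put $\delta_t=\varepsilon\min_i\tilde\kappa_i(b_t)$. Then \eqref{eq:TL}
gives, for every $i$,
\[
\limsup_{k\to\infty}|\tilde e_i(k)|\le B_t:=h\Lambda/\delta_t^{\,h}.
\]
\end{theorem}

\textbf{Proof.} The quotient in Lemma \ref{le:gain} is $\Phi_i(k)\le b_t$.
Hence $g_i=\Phi_i\tilde\rho_i$ lies in $[\delta_t,1/D)$ by \eqref{eq:condT}.
There is therefore a stochastic matrix $P_n$, indexed by $0,\dots,N$, with
\[
(P_n)_{00}=1,\qquad (P_n)_{ij}=g_i(k_n)a_{ij}\quad(i\ge1,\ j\ne i).
\]
The twins do not move during an attack. Thus, for $i\ge1$ and
$k_n<k\le k_{n+1}$, we have
$\tilde y_i(k)=\sum_j(P_n)_{ij}\tilde y_j(k_n)$. In terms of
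$\tilde E=(0,\tilde e_1,\dots,\tilde e_N)^{\mathrm T}$, this gives
\begin{equation}\label{eq:step}
\|\tilde E(k)-P_n\tilde E(k_n)\|=|y_0(k)-y_0(k_n)|\le\Lambda .
\end{equation}

Let $Q=P_{n+h-1}\cdots P_n$. The entry $Q_{i0}$ is the total weight of the
$h$-step walks from $i$ to $0$. One such walk follows a shortest path and
then stays at $0$, so $Q_{i0}\ge\delta_t^h$. Since entry $0$ of $\tilde E$
vanishes, $\|Q\tilde E\|\le(1-\delta_t^h)\|\tilde E\|$. Applying
\eqref{eq:step} $h$ times, we obtain for $k_{n+h-1}<k\le k_{n+h}$
\begin{equation}\label{eq:block}
\|\tilde E(k)\|\le(1-\delta_t^h)\|\tilde E(k_n)\|+h\Lambda .
\end{equation}
The case $k=k_{n+h}$ and \eqref{eq:geo} give
$\limsup_n\|\tilde E(k_n)\|\le B_t$. Then \eqref{eq:block} gives
$\limsup_k\|\tilde E(k)\|\le(1-\delta_t^h)B_t+h\Lambda=B_t$.
\hfill$\blacksquare$

\begin{remark}
The inequality $\|\tilde E(k+1)\|\le\alpha_1\|\tilde E(k)\|+\Omega$ with
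$\alpha_1<1$, used at attack-free instants in \cite[(25)]{Gong}, is not
valid for $h>1$. If the leader is constant and all errors equal $1$, a twin
with $a_{i0}=0$ keeps its error at the next step. For $h=1$ it holds with
$\alpha_1=1-\delta_t$, and with factor $1$ during attacks. The window budget
of Remark \ref{re:leader} then yields the ultimate bound
$\Omega\sum_{m\ge0}\alpha_1^{(1-\beta)m-M}$. This is the constant in
\cite[(32)]{Gong}, with its growth rate $\alpha_2>1$ improved to $1$.
\hfill$\square$
\end{remark}

\subsection{Tracking on the CPL against Unbounded AAs}
Follower $i$ runs \eqref{eq:est} with regressor
$v_i=\Delta u_i+\Delta\hat\chi_i$, output $y_i$ and parameters
$\eta_c,\mu_c,\gamma_c,\lambda_c$. Denote its estimate by $\hat\phi_i$, its
gain by $\rho_i$ and its function $\kappa$ by $\kappa_i$. The control law of
\cite{Gong} is $\Delta u_i=v_i-\Delta\hat\chi_i$, where
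\begin{equation}\label{eq:CPL}
v_i(k)=\rho_i(k)s_i(k),\quad s_i(k)=\tilde y_i(k+1)-y_i(k).
\end{equation}
The compensator starts from $\Delta\hat\chi_i(0)=0$. For $k\ge1$ and a fixed
$0<\gamma_a<\gamma_c$, it is given by
\begin{equation}\label{eq:comp}
\begin{aligned}
\Delta\hat\chi_i(k)&=\bar d\,t_i(k)/(\bar d+|t_i(k)|),\\
t_i(k)&=\Delta\hat\chi_i(k-1)
-\tfrac{\gamma_a}{\gamma_c}\rho_i(k)[\tilde y_i(k)-y_i(k)].
\end{aligned}
\end{equation}
The second added assumption concerns the regressor.

\begin{assumption}\label{as:exc}
There is $\nu>0$ such that $|v_i(k)|\ge\nu$ whenever $v_i(k)\ne0$ and
$\hat\phi_i(k+1)$ is not reset.
\end{assumption}

\begin{remark}\label{re:exc}
The customary MFAC reset also acts when $|v_i(k)|<\nu$; see \cite{HouJin}
and \cite[(11)]{Zhang}. With that clause, Assumption \ref{as:exc} holds
automatically. The clause is absent from \cite{Gong}, but the proof there
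needs its effect. It bounds the estimation error by a geometric series of
ratio $g<1$, and the multiplier in its error recursion is $1-\theta$ (which
becomes $\theta$ in the next display). The required inequality
$1-\theta\le g$ forces $v_i^2\ge\mu_c(1-g)/\eta_c$ at steps without reset.
\hfill$\square$
\end{remark}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:graph}--\ref{as:exc} hold, and suppose that
\begin{equation}\label{eq:cond}
\frac{b_t\gamma_tD}{2\sqrt{\lambda_t}}<1,\qquad
\frac{b_c\gamma_c}{2\sqrt{\lambda_c}}<1.
\end{equation}
Then the double-layer algorithm \eqref{eq:est}, \eqref{eq:TL},
\eqref{eq:CPL}, \eqref{eq:comp} solves \textbf{Problem LFCCA} with
\begin{equation}\label{eq:B}
B=B_t+\frac{2b_c\bar d+\alpha\Omega}{1-\alpha},
\end{equation}
where $\alpha=1-\delta_c$ and
$\delta_c=\varepsilon\min_i\kappa_i(b_c+2b_c\bar d/\nu)$.
\end{theorem}

\textbf{Proof.} Fix a follower and drop its index. Put
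$w=\phi\,(\Delta\chi-\Delta\hat\chi)$. Since $|\Delta\hat\chi|<\bar d$ by
\eqref{eq:comp},
\begin{equation}\label{eq:dy}
\Delta y(k+1)=\phi(k)v(k)+w(k),\quad |w(k)|\le2b_c\bar d .
\end{equation}
By Assumption \ref{as:exc}, Lemma \ref{le:gain} applies with
$m=b_c+2b_c\bar d/\nu$. Hence $q=\phi\rho$ lies in $[\delta_c,1)$ by
\eqref{eq:cond}.

Substituting $v=\rho s$ and $s(k)=e(k)+\Delta y_0(k+1)-\tilde e(k+1)$ into
\eqref{eq:dy} gives
\begin{equation}\label{eq:e}
\begin{aligned}
e(k+1)={}&(1-q(k))\,[e(k)+\Delta y_0(k+1)]\\
&+q(k)\,\tilde e(k+1)-w(k).
\end{aligned}
\end{equation}
Take any $R>B_t$ and put $V=(|e|-R)_+$. For large $k$, Theorem \ref{th:TL}
gives $|\tilde e(k+1)|\le R$, and so \eqref{eq:e} implies
\[
V(k+1)\le\alpha\,[V(k)+\Omega]+2b_c\bar d .
\]
Apply \eqref{eq:geo} and let $R$ decrease to $B_t$. \hfill$\blacksquare$

\begin{remark}
The inequalities \eqref{eq:cond} are the first and third conditions of
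\cite[Theorem 2]{Gong}. The second,
$\beta<-\ln\alpha_1/(\ln\alpha_2-\ln\alpha_1)$, is not needed. The proof of
the main theorem ends here, and the rest of the paper examines the two added
assumptions. \hfill$\square$
\end{remark}

\subsection{Tracking on the CPL without Assumption \ref{as:exc}}
Without Assumption \ref{as:exc}, the following weaker conclusion survives.
In particular, it bounds $\lim_k|e_i(k)|$ whenever that limit exists.

\begin{proposition}\label{pr:liminf}
Under Assumptions \ref{as:graph}--\ref{as:leader} and \eqref{eq:cond}, we
have $\liminf_k|e_i(k)|\le B'$ for every $i$. Here $B'$ depends only on the
graph, the design parameters, the initial estimates and the constants in
these assumptions.
\end{proposition}

\textbf{Proof.} Drop the index and write $p=\hat\phi$. Put
\[
S=\frac{4b_c\bar d}{\gamma_c},\quad
K=\max\Big\{p(0),\,2b_c+\frac{\lambda_c}{\min\{\varepsilon,p(0)\}}\Big\}.
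\]
If $|s(k)|\le S$ infinitely often, then $\liminf_k|e(k)|\le S+\Omega+B_t$.
Otherwise $|v|\ge4b_c\bar d\,p/(\lambda_c+p^2)$ for large $k$, and
\eqref{eq:dy} gives
\[
\frac{\Delta y(k+1)}{v(k)}\le b_c+\frac{\lambda_c+p(k)^2}{2p(k)}
\le\frac{K+p(k)}2 .
\]
By \eqref{eq:convex},
$(p(k+1)-K)_+\le(1-\theta(k)/2)(p(k)-K)_+$, and this also holds at a reset.
So $p$ is bounded. Then $|v|$ and $\theta$ are eventually bounded away from
zero, and hence $p\le K+1$ eventually. The second paragraph of the proof of
Theorem \ref{th:main} now applies with $\varepsilon\kappa(K+1)$ in place of
$\delta_c$. Take for $B'$ the largest bound over both cases and all
followers. \hfill$\blacksquare$

\section{Numerical Examples}\label{sec:ex}
Both examples are computed exactly. They use one follower, with $a_{10}=1$
and
\[
y(k+1)=\bar u(k),\qquad \tilde y(k+1)=\tilde u(k)\qquad(k\ge-1).
\]
Take $b_t=b_c=\lambda_t=\lambda_c=1$,
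$\varepsilon=\eta_t=\eta_c=\gamma_t=\gamma_c=\frac12$, $\gamma_a=\frac14$
and $\bar d=6$. Both initial estimates equal $1$, and $\mu_t,\mu_c>0$ are
arbitrary. Then \eqref{eq:cond} holds. In both examples Assumption
\ref{as:dos} holds with $\beta$ arbitrarily small, so the condition on the
DoS rate in \cite{Gong} is met as well.

\subsection{Failure of the CPL without Assumption \ref{as:exc}}
Let there be no DoS, and let $y_0\equiv0$ and $\tilde y(0)=0$. Then
$\tilde y\equiv0$, and Assumption \ref{as:leader} holds. The estimate
$p=\hat\phi$ is reset only when it falls below $\varepsilon$. We construct
an attack satisfying Assumption \ref{as:aa} for which
$\limsup_k|e(k)|=\infty$.

Here $v=-py/(2+2p^2)$, so $|pv|\le|y|/2$. Start from $y(0)=\frac43$. Since
$\Delta\chi(0)=\Delta\hat\chi(0)=0$, we get $y(1)=p(1)=1$.

As long as $|y(k)|\le|p(k)|$ for $k\ge1$, we have $|v(k)|\le\frac12$. Since
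$t(k)=\Delta\hat\chi(k-1)-v(k)/2$, induction in \eqref{eq:comp} gives
$|t(k)|\le3$ and $|\Delta\hat\chi(k)|\le2$. The attacker can therefore
impose any increment $|\Delta y(k+1)|\le2$, because this requires
\[
|\Delta\chi(k)|=|\Delta y(k+1)-v(k)+\Delta\hat\chi(k)|\le\tfrac92<\bar d .
\]
For $n=2,3,\dots$ in turn, the attacker runs two phases. Both keep
$p\ge|y|\ge1$, so the attack is admissible and no reset occurs.

\emph{1) Drift:} Alternate $y$ between $1$ and $-1$. Then
$\Delta y(k+1)=-2y(k)$ has the sign of $v(k)$, and \eqref{eq:est} gives
\[
p(k+1)-p(k)=\frac{|v|\,(2-p|v|)}{2(\mu_c+v^2)},\qquad |v|=\frac{p}{2+2p^2}.
\]
This increment is a positive continuous function of $p=p(k)\ge1$, so $p$
increases and cannot have a finite limit. Stop when $y=1$ and
$p\ge n+n^2/\sqrt{\mu_c}$.

\emph{2) Burst:} Move $y$ in unit steps from $1$ to $n$ and back to $1$. By
\eqref{eq:est}, each step changes $p$ by at most
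$(1+n/2)/(4\sqrt{\mu_c})\le n/(2\sqrt{\mu_c})$. There are fewer than $2n$
steps, so $p\ge n$ throughout.

Thus $|e|=|y|$ reaches every integer $n\ge2$, and \cite[Theorem 2]{Gong}
fails.

Reading the sign test of Remark \ref{re:misprint} literally does not help.
That rule resets positive estimates and keeps those below $-\varepsilon$.
Take $\mu_c=\frac1{256}$ and $y(0)=\frac23$, so that $y(1)=\frac12$,
$p(1)=1$, $v(1)=-\frac18$ and $\theta(1)=\frac25$. Imposing $y(2)=1$ gives
$p(2)=-1$ by \eqref{eq:convex}. For a prescribed output, \eqref{eq:est} is
invariant under $(p,v)\mapsto(-p,-v)$. The same two phases therefore apply
with $-p$ in place of $p$.

\subsection{Failure under Long DoS Attacks}
Suppose that all hypotheses of Theorem \ref{th:main} hold, except possibly
\eqref{eq:Lambda}. The bound $q\ge\delta_c$, the identity \eqref{eq:e} and
the equality in \eqref{eq:step} do not use \eqref{eq:Lambda}. If all $e_i$
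are bounded, then \eqref{eq:e} shows that all $\tilde e_i$ are bounded, and
\eqref{eq:step} yields \eqref{eq:Lambda} for some $\Lambda$. Given the other
hypotheses, \eqref{eq:Lambda} is therefore necessary for bounded errors.

It does not follow from them. Use the customary reset of Remark
\ref{re:exc}, let $\chi\equiv0$ and $y_0(k)=k$, and attack the intervals
$[2^m,2^m+m)$ for $m\ge1$. For $k\ge1$, at most $(\log_2k)^2$ instants in
$[0,k]$ are attacked. So Assumption \ref{as:dos} holds for every
$\beta\in(0,1)$ with a suitable $M$. However, the gaps $k_{n+1}-k_n$ are
unbounded. Hence \eqref{eq:Lambda} fails, and $e$ is unbounded.

\section{Conclusion}
Under Assumptions \ref{as:graph}--\ref{as:exc} and two gain conditions, the
UUB property of the double-layer scheme of \cite{Gong} follows from three
convex combinations. Each estimate averages with a measured slope, each twin
with its neighbors, and each physical follower with its twin. The assumptions
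on the leader's motion and on small regressors are missing from the printed
theorem, and neither can be omitted. An implementation should therefore
include the small-input reset on the CPL. The bound $B_t$ grows exponentially
with the depth of the graph, and sharpening it is left for future work.

\end{document}
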